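# Farthest multipliers in Augmented Lagrangian methods for global minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Augmented Lagrangian method of Birgin, Floudas and Martínez on problems with several global minimizers. The subproblems are assumed to be solved accurately, on sets that contain a fixed neighborhood of the solutions. Consider a smooth problem in which each solution has a unique multiplier or satisfies a second-order sufficient condition. If the penalty parameter diverges, each iteration asymptotically selects the solution whose multiplier set is *farthest* from the current estimate. For finitely many solutions with unique and distinct multipliers inside the safeguards, and without ties, the iterates converge to a cycle of period two. On the problem of spreading $N\ge 73$ points in a planar region, the method eventually reduces to the external penalty method. We then introduce a variant with one multiplier per box. For continuous problems on compact sets, its penalty parameter is bounded if and only if every global minimizer has a local augmented multiplier inside the safeguards. With a safeguard of at least one, this condition holds for every problem of spreading points in a polytope.

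**Key words:** deterministic global optimization, Augmented Lagrangians, penalty parameters, farthest points, packing.

## 1 Introduction

Birgin, Floudas and Martínez [5] showed that a safeguarded Augmented Lagrangian method finds global minimizers if its subproblems are solved globally, for example by the αBB method. Results of this kind are now available for composite problems [8] and for elastic safeguards [3]. They hold for the external penalty method as well. The reason to use multipliers is the expectation that these converge and keep the penalty parameter bounded.

The theorems that support this expectation [2, 4, 8, 14] assume that the iterates converge to a single solution, or remain near one. This is reasonable for a local solver started at the previous iterate. A global solver has no starting point and, as observed in [5], receives no information on the previous iterate other than the multipliers. If the problem has several global minimizers, as symmetric problems usually do, nothing makes the solver return to the same one. Which one does it choose, and what happens to the multipliers?

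The closest earlier work is due to Dolgopolik. He proved that bounded penalty parameters require a global saddle point of the Augmented Lagrangian [11], and that no such point exists if two global minimizers have disjoint multiplier sets [9]. His localization principle [10] characterizes existence through one multiplier that works locally at all the solutions. These results identify an obstruction, but they do not describe the iterates or remove the obstruction. We do both.

For the method of [5] we assume that the subproblem domains contain a fixed neighborhood of the solution set and that the optimality gaps $\varepsilon_k$ tend to zero. In items 1 and 2 we also assume that the data are smooth, that the lower-level set is a polytope and that $\rho_k\varepsilon_k\to0$, where $\rho_k$ is the penalty parameter.

1. Suppose that each solution has a unique multiplier or satisfies a second-order sufficient condition. When $\rho_k\to\infty$, an iteration asymptotically projects the current estimate onto the *farthest* of the multiplier sets of the solutions (Theorem 1). If these sets lie inside the safeguards and have no common point, neither the iterates nor the multipliers converge (Theorem 2).
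2. If, in addition, the multipliers are unique, and either the solutions are finitely many or the data are analytic, consecutive estimates approach mutually farthest multipliers. For finitely many solutions with distinct multipliers and no ties, the method converges to a cycle of period two (Theorem 3).
3. For the problem of spreading $N\ge73$ points in a compact planar region, all late iterates solve the external penalty subproblem, in which no multipliers appear (Theorem 4).
4. We introduce a method whose multipliers vary from box to box. For continuous problems on compact sets, its penalty parameter is bounded if and only if each solution has *its own* local augmented multiplier inside the safeguards (Theorem 5). A second version also converges linearly in the infeasibility measure, under second-order sufficiency and with all the multipliers inside the safeguards (Theorem 6). The condition of Theorem 5 holds for spreading points in any polytope if the safeguard is at least one (Theorem 7).

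Several tools come from elsewhere. Lemmas 2 and 3 are variants of the estimates behind the min-max formula for directional derivatives of value functions [6, 15, 23]. Projection onto the farthest set is a classical method for linear inequalities [1], and iterated farthest points are used to compute diameters [19]. Box-dependent multipliers are standard in Lagrangian Branch & Bound [13], and a shortened multiplier step appears in [21].

Section 2 recalls the algorithm. Sections 3 and 4 analyze one iteration and the whole sequence, respectively. Section 5 deals with packing problems, Section 6 presents the new method, and Section 7 contains final remarks.

**Notation.** The Euclidean norm is $\|\cdot\|$ and the inner product is denoted by a dot. We write $v_+$ for the componentwise positive part of $v$, $\Pi_S$ for the projection onto $S$, and $T_\Omega$, $N_\Omega$ for tangent and normal cones. The letter $C$ denotes constants that may change from line to line.

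## 2 The overall algorithm

We consider the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le0,\quad x\in\Omega, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$.

**Assumption 1.** The functions $f,h,g$ are continuous, $\Omega$ is compact and (1) is feasible.

This assumption is in force throughout. Let $f^*$ be the optimal value and $X^*$ the set of global minimizers. We write $c=(h,g)$ and $y=(\lambda,\mu)$. The safeguarding box is $B=[\lambda_{\min},\lambda_{\max}]^m\times[0,\mu_{\max}]^p$, and the Augmented Lagrangian is

$$L_\rho(x,y)=f(x)+\frac\rho2\Big(\|h(x)+\lambda/\rho\|^2+\|(g(x)+\mu/\rho)_+\|^2\Big).$$

Let $G$ be the set of pairs $(x,u)$, with $u=(u_h,u_g)$, such that $x\in\Omega$, $h(x)=u_h$ and $g(x)\le u_g$. Completing squares gives

$$\ell_\rho(x,y):=L_\rho(x,y)-\frac{\|y\|^2}{2\rho}=\min_{u:\,(x,u)\in G}\Big\{f(x)+y\cdot u+\frac\rho2\|u\|^2\Big\}. \tag{2}$$

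The minimum is attained at $u_\rho(x,y)=(h(x),\max\{g(x),-\mu/\rho\})$. By (2), $\ell_\rho$ is nondecreasing in $\rho$, and $\ell_\rho(x,y)\le f(x)$ if $x$ is feasible.

The following is the method of [5], with the multiplier update used in its implementation.

**Algorithm 2.1**

Let $\gamma>1$, $\tau\in(0,1)$, $\rho_1>0$ and $y^1\in B$. Set $k\leftarrow1$.

**Step 1.** Given a closed set $P_k$, find an $\varepsilon_k$-global minimizer $x^k$ of $L_{\rho_k}(\cdot,y^k)$ on $\Omega\cap P_k$.

**Step 2.** Set $u^k=u_{\rho_k}(x^k,y^k)$. If $k=1$ or

$$\|u^k\|_\infty\le\tau\|u^{k-1}\|_\infty, \tag{3}$$

set $\rho_{k+1}=\rho_k$. Otherwise, set $\rho_{k+1}=\gamma\rho_k$.

**Step 3.** Set $w^k=\rho_ku^k$ and $y^{k+1}=\Pi_B(y^k+w^k)$. Increase $k$ by one and return to Step 1.

**Assumption 2.** We have $\varepsilon_k\to0$, and all the sets $P_k$ contain a fixed neighborhood $U$ of $X^*$.

**Remark.** The choice $P_k=\mathbb R^n$ is allowed. Some restriction on $P_k$ is needed, since the framework of [5] also allows $P_k$ to consist of a single solution. The condition $\rho_k\varepsilon_k\to0$, used below, holds if $\varepsilon_k=o(\gamma^{-k})$.

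**Lemma 1.** *Under Assumption 2, $\operatorname{dist}(x^k,X^*)\to0$ and $u^k\to0$. If $\{\rho_k\}$ is bounded, there exists $y\in B$ such that $\ell_\rho(\cdot,y)\ge f^*$ on $\Omega\cap U$ for all $\rho$ large enough.*

*Proof.* All the limit points of $\{x^k\}$ belong to $X^*$, by Theorems 1 and 2 of [5]. If $\rho_k\to\infty$, the formula for $u_\rho$ then gives $u^k\to0$.

Otherwise, $\rho_k=\bar\rho$ for large $k$, and $u^k\to0$ by (3). Hence $\ell_{\bar\rho}(x^k,y^k)\to f^*$. Take limits in $\ell_{\bar\rho}(x,y^k)\ge\ell_{\bar\rho}(x^k,y^k)-\varepsilon_k$ along a subsequence on which $y^k$ converges, and use the monotonicity in $\rho$. □

## 3 The step to the farthest multiplier

Suppose that the data are smooth and that $\Omega$ is a polytope. For $z\in X^*$, let $A(z)=\{i\mid g_i(z)=0\}$. The set of multipliers at $z$ is the polyhedron

$$\Lambda(z)=\{y\in\mathbb R^m\times\mathbb R^p_+\mid \mu\cdot g(z)=0,\ -\nabla f(z)-\nabla c(z)y\in N_\Omega(z)\}.$$

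A direction $s\in T_\Omega(z)$ is *critical* if $\nabla f(z)\cdot s\le0$, $\nabla h(z)^Ts=0$ and $\nabla g_i(z)\cdot s\le0$ for $i\in A(z)$.

**Assumption 3.** The functions $f,h,g$ are twice continuously differentiable and $\Omega$ is a polytope. For each $z\in X^*$, the set $\Lambda(z)$ is nonempty and one of the following conditions holds:

- **(a)** $\Lambda(z)$ is a singleton;
- **(b)** $s^T\nabla^2(f+\pi\cdot c)(z)\,s>0$ for all $\pi\in\Lambda(z)$ and all critical $s\neq0$.

Condition (a) follows from linear independence of the gradients of the active constraints, and it allows nonisolated solutions. Condition (b) involves no constraint qualification.

For $e\in\mathbb R^{m+p}$ we will use the linear program

$$\text{Minimize }\nabla f(z)\cdot s\ \text{ subject to }\ s\in T_\Omega(z),\ \ \nabla h(z)^Ts=e_h,\ \ \nabla g_i(z)\cdot s\le (e_g)_i,\ i\in A(z). \tag{4}$$

Its dual is the maximization of $-\pi\cdot e$ over $\pi\in\Lambda(z)$.

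**Lemma 2.** *Under Assumption 3, for each $z\in X^*$ there exists $C>0$ with the following property. For all $y\in B$ and $\rho\ge C$ there is a point $x\in\Omega$ such that $\|x-z\|\le C/\rho$ and*

$$2\rho\,(\ell_\rho(x,y)-f^*)\le-(1-C/\rho)\operatorname{dist}(y,\Lambda(z))^2. \tag{5}$$

*Proof.* Let $\pi=\Pi_{\Lambda(z)}(y)$ and $e=\pi-y$. Both vectors are bounded for $y\in B$. By the characterization of projections, $\pi$ solves the dual of (4). So, (4) has a solution, and its optimal value is $-\pi\cdot e$.

Add the inequality $\nabla f(z)\cdot s\le-\pi\cdot e$ to the constraints of (4). The resulting linear system is consistent and its matrix does not depend on $y$. By Hoffman's bound [17], it has a solution with $\|s\|\le C\|e\|$.

Let $x=z+s/\rho$. For large $\rho$, uniformly in $y$, we have $x\in\Omega$ and $g_i(x)\le(e_g)_i/\rho$ for $i\notin A(z)$. By Taylor's formula, there exists $u$ such that $(x,u)\in G$ and

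$$\|u-e/\rho\|\le C\|e\|^2/\rho^2,\qquad f(x)\le f^*-\pi\cdot e/\rho+C\|e\|^2/\rho^2.$$

Therefore, by (2),

$$\ell_\rho(x,y)\le f^*+\frac{(y-\pi)\cdot e}{\rho}+\frac{\|e\|^2}{2\rho}+C\frac{\|e\|^2}{\rho^2}=f^*-\frac{\|e\|^2}{2\rho}+C\frac{\|e\|^2}{\rho^2}.\qquad\square$$

**Lemma 3.** *Under Assumption 3, let $z\in X^*$ and $\pi\in\Lambda(z)$. If $(x^j,u^j)\in G$ tends to $(z,0)$, then*

$$f(x^j)+\pi\cdot u^j\ge f^*-o(\|u^j\|). \tag{6}$$

*Moreover, if (b) holds at $z$ and $\Lambda'\subset\Lambda(z)$ is compact, there exist $r,\sigma>0$ such that*

$$f(x)+\pi\cdot u+r\|u\|^2\ge f^*+\sigma\|x-z\|^2 \tag{7}$$

*for all $\pi\in\Lambda'$ and all $(x,u)\in G$ close enough to $(z,0)$.*

*Proof.* We treat the two conditions separately.

*Case (a).* Suppose that, along a subsequence, $f(x^j)+\pi\cdot u^j<f^*-\eta t_j$, where $t_j=\|u^j\|$ and $\eta>0$. Then $t_j>0$, since $x^j$ would otherwise be feasible. We may assume that $u^j/t_j\to-e$.

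The dual of (4) has a single feasible point, so (4) has a solution $s$, with $\nabla f(z)\cdot s=-\pi\cdot e$. For large $j$, the point $\tilde x^j=x^j+t_js$ belongs to the polytope $\Omega$, and

$$\|h(\tilde x^j)\|+\|g(\tilde x^j)_+\|=o(t_j),\qquad f(\tilde x^j)=f(x^j)+\pi\cdot u^j+o(t_j).$$

Since $\Lambda(z)$ is nonempty and bounded, no nonzero $y\in\mathbb R^m\times\mathbb R_+^p$ satisfies $\mu\cdot g(z)=0$ and $-\nabla c(z)y\in N_\Omega(z)$. This is Robinson's condition. It implies [20] that the distance from $x\in\Omega$ to the feasible set is at most $C(\|h(x)\|+\|g(x)_+\|)$ for $x$ near $z$. So, there is a feasible point within $o(t_j)$ of $\tilde x^j$. Its objective value is smaller than $f^*$ for large $j$, which is a contradiction.

*Case (b).* It is enough to prove (7). If it fails, there are pairs $(x^j,u^j)\to(z,0)$ in $G$ and multipliers $\pi^j\to\pi$ in $\Lambda'$ such that, with $t_j=\|x^j-z\|$,

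$$f(x^j)+\pi^j\cdot u^j+j\|u^j\|^2<f^*+t_j^2/j. \tag{8}$$

We have $\pi^j\cdot u^j\ge\pi^j\cdot c(x^j)$ and $\nabla(f+\pi^j\cdot c)(z)\cdot(x^j-z)\ge0$. These inequalities and (8) exclude $t_j=0$, and give

$$\tfrac12(x^j-z)^T\nabla^2(f+\pi\cdot c)(z)(x^j-z)+j\|u^j\|^2\le o(t_j^2).$$

Thus $u^j=o(t_j)$, and any limit point $s$ of $(x^j-z)/t_j$ satisfies $s^T\nabla^2(f+\pi\cdot c)(z)s\le0$. By (8) and the definition of $G$, the unit vector $s$ is critical. This contradicts (b). □

Define

$$R(y)=\sup_{z\in X^*}\operatorname{dist}(y,\Lambda(z)).$$

**Theorem 1.** *Suppose that Assumptions 2 and 3 hold, that $\rho_k\to\infty$ and that $\rho_k\varepsilon_k\to0$. Then $\{w^k\}$ is bounded, and every limit point $(z,y,w)$ of $\{(x^k,y^k,w^k)\}$ satisfies $z\in X^*$,*

$$\operatorname{dist}(y,\Lambda(z))=R(y)\qquad\text{and}\qquad y+w=\Pi_{\Lambda(z)}(y).$$

*The same is true for any other choice of $y^{k+1}\in B$ at Step 3.*

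*Proof.* Take any subsequence on which $(x^k,y^k)\to(z,y)$, and let $\pi=\Pi_{\Lambda(z)}(y)$. By Lemma 1, which does not depend on the choice of $y^{k+1}$, we have $z\in X^*$ and $u^k\to0$. By (2) and (6),

$$2\rho_k(\ell_{\rho_k}(x^k,y^k)-f^*)\ge2(y^k-\pi)\cdot w^k+\|w^k\|^2-o(\|w^k\|).$$

Now fix any $z'\in X^*$. The point given by Lemma 2 for $z'$ belongs to $U$ for large $k$. So, by Step 1,

$$2\rho_k(\ell_{\rho_k}(x^k,y^k)-f^*)\le-(1-C/\rho_k)\operatorname{dist}(y^k,\Lambda(z'))^2+2\rho_k\varepsilon_k.$$

These two inequalities show that $w^k$ is bounded on the subsequence. Since the subsequence is arbitrary, $\{w^k\}$ is bounded. If $w^k\to w$, taking limits gives

$$\|y+w-\pi\|^2+\operatorname{dist}(y,\Lambda(z'))^2\le\|y-\pi\|^2\quad\text{for all }z'\in X^*.$$

The choice $z'=z$ gives $y+w=\pi$. Taking the supremum over $z'$ gives $R(y)=\|y-\pi\|$. □

**Remarks.**

1. At the points of $X^*$ the objective values are tied. The subproblem breaks the tie in favor of the solution near which infeasibility is most profitable. This is the solution for which the current multiplier estimate is worst.

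2. Assumption 3 cannot be replaced by the Mangasarian–Fromovitz condition. Following [16], minimize $-x_2$ subject to $x_2+x_1^2\le0$ and $x_2-x_1^2\le0$ on $[-1,1]^2$. The only solution is $z=0$, and $y=(0,1)\in\Lambda(0)$. For large $\rho$, the minimizers of $L_\rho(\cdot,y)$ satisfy $x_1^2=1/(2\rho)$ and $x_2=0$. So $y+w=(1/2,1/2)\neq\Pi_{\Lambda(0)}(y)$.

## 4 Convergence to a cycle

The divergence of $\{\rho_k\}$ in the next theorem is essentially due to Dolgopolik [9, 11]. The other statements follow from Theorem 1.

**Theorem 2.** *Suppose that Assumptions 2 and 3 hold, that $\rho_k\varepsilon_k\to0$, that $\Lambda(z)\subset B$ for all $z\in X^*$, and that $\bigcap_{z\in X^*}\Lambda(z)=\emptyset$. Then $\rho_k\to\infty$ at a geometric rate, and $\rho_k\|u^k\|$ is eventually bounded above and away from zero. Neither $\{x^k\}$ nor $\{y^k\}$ converges.*

*Proof.* If $\{\rho_k\}$ were bounded, the vector $y$ of Lemma 1 would belong to every $\Lambda(z)$, by (5). So $\rho_k\to\infty$, and Theorem 1 applies.

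The function $R$ is a supremum of $1$-Lipschitz functions and is finite at the limit points of $\{y^k\}$. Hence it is finite and continuous everywhere. It has no zeros, so its minimum on $B$ is positive. By Theorem 1 and the inclusions $\Lambda(z)\subset B$,

$$\|w^k\|-R(y^k)\to0,\qquad y^{k+1}-y^k-w^k\to0. \tag{9}$$

This proves the bounds on $\rho_k\|u^k\|$ and shows that $\{y^k\}$ does not converge.

If $\rho_k=\dots=\rho_{k+j}$, then $\|w^{k+j-1}\|_\infty\le\tau^{j-1}\|w^k\|_\infty$ by (3). Therefore $j$ is bounded independently of large $k$, and $\rho_k$ grows geometrically.

Finally, suppose that $x^k\to z$. Theorem 1 gives $\operatorname{dist}(y^{k+1},\Lambda(z))\to0$. So every limit point $y$ of $\{y^k\}$ satisfies $R(y)=\operatorname{dist}(y,\Lambda(z))=0$, which is a contradiction. □

Suppose now that $\Lambda(z)=\{\pi(z)\}\subset B$ for all $z\in X^*$. The set $\Lambda=\{\pi(z)\mid z\in X^*\}$ is compact, because the multiplier conditions are closed, and $R(y)=\max_{\pi\in\Lambda}\|y-\pi\|$. We say that $a,b\in\Lambda$ are *mutually farthest* if $R(a)=R(b)=\|a-b\|$.

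**Theorem 3.** *Under the hypotheses of Theorem 2, suppose that every $\Lambda(z)$ is a singleton. Suppose also that $X^*$ is finite or that $f,h,g$ are real analytic.*

*(i) There exists $\omega>0$ such that $\rho_k\|u^k\|\to\omega$. Every limit point of $\{(y^k,y^{k+1})\}$ is a mutually farthest pair at distance $\omega$.*

*(ii) If each point of $\Lambda$ has only one farthest point in $\Lambda$, then $y^{k+2}-y^k\to0$. If, moreover, $\gamma\tau>1$, the penalty parameter is eventually increased at exactly every second iteration.*

*(iii) If each point of $\Lambda$ has only one farthest point in $\Lambda$, $X^*$ is finite and $z\mapsto\pi(z)$ is injective, then $\{x^{2k}\}$ and $\{x^{2k+1}\}$ converge to two different global minimizers.*

*Proof.* By Theorem 1, $\operatorname{dist}(y^k,\Lambda)\to0$, and every limit point $(a,b)$ of $\{(y^k,y^{k+1})\}$ satisfies

$$a,b\in\Lambda,\qquad R(a)=\|a-b\|\le R(b). \tag{10}$$

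Let $E$ be the set of distances between mutually farthest points. We first show that $E$ contains no interval. This is clear if $X^*$ is finite.

In the analytic case, the set of mutually farthest pairs is definable in the o-minimal structure of restricted analytic functions. In that structure, definable families of nonempty sets have definable selections, and definable functions of one variable are piecewise $C^1$ [12]. If $E$ contained an interval, there would be a $C^1$ curve of mutually farthest pairs with $\|a(t)-b(t)\|=t>0$ on a subinterval.

Let $t'>t$, and write $a,b,a',b'$ for the corresponding points. Since $\|a'-b\|\le R(b)=t$ and $\|a-b'\|\le R(a)=t$,

$$t'^2-t^2\le\|a-b\|^2+\|a'-b'\|^2-\|a'-b\|^2-\|a-b'\|^2=-2(a-a')\cdot(b-b').$$

The right-hand side is $O((t'-t)^2)$, which is impossible as $t'\downarrow t$. (A similar estimate is used for double normals in [18].)

Now suppose that $\{R(y^k)\}$ does not converge. Choose $t\notin E$ strictly between its lower and upper limits. For infinitely many $k$ we have $R(y^k)\ge t>R(y^{k+1})$. A limit point $(a,b)$ of the corresponding pairs satisfies $R(a)\ge t\ge R(b)$. By (10), it is a mutually farthest pair at distance $t$, which is a contradiction. So $R(y^k)\to\omega>0$, and (i) follows from (9) and (10).

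Let $(a,b,a')$ be a limit point of $\{(y^k,y^{k+1},y^{k+2})\}$. By (i), both $a$ and $a'$ are farthest from $b$. Under the hypothesis of (ii) they coincide, so $y^{k+2}-y^k\to0$. By (9), $w^k+w^{k-1}\to0$, and therefore

$$\frac{\|u^k\|_\infty}{\|u^{k-1}\|_\infty}=(1+o(1))\,\frac{\rho_{k-1}}{\rho_k}.$$

For large $k$, the test (3) fails if $\rho_k=\rho_{k-1}$. It succeeds if $\rho_k=\gamma\rho_{k-1}$ and $\gamma\tau>1$. This proves (ii).

In (iii), the set $\Lambda$ is finite. Since $\operatorname{dist}(y^k,\Lambda)\to0$ and $y^{k+2}-y^k\to0$, we have $y^{2k}\to a$ and $y^{2k+1}\to b$ for some $a,b\in\Lambda$, and $a\ne b$ by (i). By Theorem 1, every limit point $z$ of $\{x^{2k}\}$ satisfies $\pi(z)=b$, and every limit point of $\{x^{2k+1}\}$ satisfies $\pi(z)=a$. Injectivity completes the proof. □

The parameters used in [5] are $\gamma=10$ and $\tau=0.5$, for which $\gamma\tau>1$.

**Example.** Let $M$ be a symmetric matrix with simple eigenvalues $\beta_1<\beta_2<\cdots$. Minimize $\operatorname{tr}(X^TMX)$ subject to $X^TX=I_q$, with $q\ge2$, in a large box. Use the Frobenius norm on symmetric matrices and a large safeguarding box.

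The multiplier at a solution $X$ is $-X^TMX$. So $\Lambda$ consists of all the symmetric matrices with eigenvalues $-\beta_1,\dots,-\beta_q$. The only point of $\Lambda$ farthest from one of these matrices has the same eigenvectors and the eigenvalues in reverse order. Thus, asymptotically, each iteration reverses the spectrum of the multiplier estimate, and

$$\rho_k^2\,\|(X^k)^TX^k-I_q\|^2\to\sum_{i=1}^q(\beta_i-\beta_{q+1-i})^2.$$

## 5 Packing problems

Let $D\subset\mathbb R^d$ be a compact set with at least $N\ge2$ points, and let $T>\operatorname{diam}(D)^2$. With $x=(v_1,\dots,v_N,t)$ and $\Omega=D^N\times[0,T]$, consider the problem

$$\text{Minimize }-t\quad\text{subject to}\quad g_{ij}(x)=t-\|v_i-v_j\|^2\le0\ \ (i<j),\quad x\in\Omega. \tag{11}$$

When $D$ is a square, this is the usual model for packing equal circles in a square.

Let $\kappa\ge1$ be the largest number of active pairs that share a point in an optimal configuration. It is at most the kissing number of $\mathbb R^d$, which is $6$ for $d=2$ and $12$ for $d=3$. The external penalty function is

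$$\Phi_\rho(x)=L_\rho(x,0)=-t+\frac\rho2\sum_{i<j}g_{ij}(x)_+^2.$$

We use the theorem of Sauer and Spencer [22]: if two graphs on $N$ vertices have maximum degrees $\kappa_1,\kappa_2$ and $2\kappa_1\kappa_2<N$, then one of them can be relabeled so that they have no common edge. Assumption 3 is not needed in this section.

**Theorem 4.** *Apply Algorithm 2.1 to (11) under Assumption 2. Suppose that $N>2\kappa^2$, which holds for $N\ge73$ in the plane and for $N\ge289$ in $\mathbb R^3$. Then $\rho_k\to\infty$ and, for all large $k$, $x^k$ is an $\varepsilon_k$-global minimizer of $\Phi_{\rho_k}$ on $\Omega$. If, in addition, $\varepsilon_k=0$, every multiplier that is positive at iteration $k$ is zero at iteration $k+1$.*

*Proof.* Suppose that $\{\rho_k\}$ is bounded, and let $\mu$ be the multiplier given by Lemma 1. If $z\in X^*$, $g_{ij}(z)<0$ and $\mu_{ij}>0$, then (2) gives $\ell_\rho(z,\mu)<f^*$, which is impossible. Since $\kappa<N-1$, some pair is inactive at a solution. By relabeling, every pair is inactive at some solution. Hence $\mu=0$.

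However, increasing $t$ by a small $\theta>0$ at a solution gives $\ell_\rho=f^*-\theta+O(\theta^2)<f^*$. This contradiction shows that $\rho_k\to\infty$.

For $\eta>0$, let $\Gamma(x)$ be the graph whose edges are the pairs with $g_{ij}(x)>-\eta$. By compactness, we can choose $\eta$ so that every $x\in\Omega$ with $\operatorname{dist}(x,X^*)\le\eta$ belongs to $U$ and has a graph $\Gamma(x)$ of maximum degree at most $\kappa$.

Let $\bar x$ be a global minimizer of $\Phi_{\rho_k}$ on $\Omega$. For large $k$, both $\bar x$ and $x^{k-1}$ are within distance $\eta$ of $X^*$, and $\mu_{\max}/\rho_{k-1}<\eta$. By Step 3, every pair with $\mu^k_{ij}>0$ is then an edge of $\Gamma(x^{k-1})$.

By the Sauer–Spencer theorem, we may relabel the points of $\bar x$ so that $\Gamma(\bar x)$ and $\Gamma(x^{k-1})$ have no common edge. Relabeling does not change $\Phi_{\rho_k}(\bar x)$ or the distance to $X^*$. Now, if $\mu_{ij}^k>0$, we have $g_{ij}(\bar x)+\mu^k_{ij}/\rho_k<0$. Therefore $L_{\rho_k}(\bar x,\mu^k)=\Phi_{\rho_k}(\bar x)$. Since $\mu^k\ge0$,

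$$\Phi_{\rho_k}(x^k)\le L_{\rho_k}(x^k,\mu^k)\le L_{\rho_k}(\bar x,\mu^k)+\varepsilon_k=\min_\Omega\Phi_{\rho_k}+\varepsilon_k.$$

This proves the first claim. If $\varepsilon_k=0$, the first inequality is an equality, so

$$\big(g_{ij}(x^k)+\mu_{ij}^k/\rho_k\big)_+=g_{ij}(x^k)_+\quad\text{for all pairs}.$$

If $\mu_{ij}^k>0$, this is possible only when both sides vanish, and then $\mu_{ij}^{k+1}=0$. □

Thus, with exact subproblem solutions, the only effect of the multipliers is to select a minimizer of the penalty function that avoids the previous contacts.

## 6 A method with variable multipliers

The difficulty above comes from using one multiplier estimate for all the solutions. We now give each box its own estimate.

A *stage* is a maximal run of iterations with the same penalty parameter $\rho$. For a given stage, let $\delta=\rho^{-1/3}$. For $a\in\delta\mathbb Z^n$, define

$$Q_a=\{x\in\Omega\mid\|x-a\|_\infty\le\delta\},\qquad Q_a^+=\{x\in\Omega\mid\|x-a\|_\infty\le2\delta\}.$$

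The finitely many nonempty sets $Q_a$ are the *cells* of the stage. They overlap, and each point of $\Omega$ has a neighborhood, relative to $\Omega$, that lies in some cell. When a stage begins, each cell receives an arbitrary multiplier $y_a\in B$. It may, for example, be inherited from the previous stage.

**Algorithm 6.1**

Let $\gamma>1$, $\tau\in(0,1)$ and $\rho=\rho_1>1$. Choose one of the tests (A) and (B) below, and set $k\leftarrow1$.

**Step 1.** *Choose a cell.* Find a cell $Q_a$ and a point $\hat x^k\in Q_a$ such that

$$\ell_\rho(\hat x^k,y_a)\le\ell_\rho(x,y_b)+\varepsilon_k\quad\text{for all cells }Q_b\text{ and all }x\in Q_b.$$

Set $y^k=y_a$ and $\rho_k=\rho$.

**Step 2.** *Minimize around the cell.* Find an $\varepsilon_k$-global minimizer $x^k$ of $\ell_\rho(\cdot,y^k)$ on $Q_a^+$ such that $\ell_\rho(x^k,y^k)\le\ell_\rho(\hat x^k,y^k)$. Set $u^k=u_\rho(x^k,y^k)$. The tolerance used in Steps 1 and 2 must satisfy $\varepsilon_k\le\|u^k\|^2$.

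**Step 3.** *Update the multiplier of the cell.* Set $y_a\leftarrow\Pi_B\big(y^k+(\rho-\sqrt\rho)\,u^k\big)$.

**Step 4.** *Test the progress of the cell.* Let $k_1<\dots<k_j=k$ be the iterations of the current stage at which $Q_a$ was chosen. The tests are:

- **(A)** $\rho\sum_{i=1}^j\|u^{k_i}\|^2\le1$;
- **(B)** $j=1$ or $\|u^k\|_\infty\le\tau\|u^{k_{j-1}}\|_\infty$.

If the chosen test fails, set $\rho\leftarrow\gamma\rho$ and begin a new stage. Increase $k$ by one and return to Step 1.

**Remark.** Exact minimization satisfies the requirement on $\varepsilon_k$. On each cell, the function to be minimized is an ordinary Augmented Lagrangian, so the underestimators of [5] apply when the data are smooth. If all the cells start a stage with a common multiplier, only the chosen cells need to be stored.

Following [10], we call $y$ a *local augmented multiplier* at $z\in X^*$ if, for some $r>0$, we have $\ell_r(x,y)\ge f^*$ for all $x\in\Omega$ near $z$. The next theorem requires only Assumption 1.

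**Theorem 5.** *With either test, Algorithm 6.1 satisfies $u^k\to0$ and $\operatorname{dist}(x^k,X^*)\to0$. With test (A), the sequence $\{\rho_k\}$ is bounded if and only if every $z\in X^*$ has a local augmented multiplier in $B$. This multiplier may depend on $z$.*

*Proof.* Some cell contains a global minimizer. So, by Steps 1 and 2,

$$\ell_{\rho_k}(x^k,y^k)=f(x^k)+y^k\cdot u^k+\frac{\rho_k}2\|u^k\|^2\le f^*+\|u^k\|^2. \tag{12}$$

If $\rho_k\to\infty$, this implies $u^k\to0$. Otherwise, there is a last stage, in which every test succeeds. This stage has finitely many cells, so $\sum_k\|u^k\|^2<\infty$. In both cases, (12) and $(x^k,u^k)\in G$ show that the limit points of $\{x^k\}$ belong to $X^*$.

*Necessity.* Suppose that $\rho_k=\rho$ for large $k$. Then $\ell_\rho(x^k,y^k)\to f^*$ and $\varepsilon_k\to0$. Given $z\in X^*$, take a cell $Q_b$ that contains a relative neighborhood of $z$, and let $y_b^k$ be its multiplier at iteration $k$. By Steps 1 and 2,

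$$\ell_\rho(x,y_b^k)\ge\ell_\rho(x^k,y^k)-\varepsilon_k\quad\text{for all }x\in Q_b.$$

Therefore, any limit point of $\{y_b^k\}$ is a local augmented multiplier at $z$.

*Sufficiency.* Every $x\in\Omega$ has a relative neighborhood on which $\ell_r(\cdot,y)\ge f^*$ for some $r$ and some $y\in B$. For $x\in X^*$, this is the hypothesis. For $x\notin X^*$ it follows by continuity because, as $r\to\infty$, $\ell_r(x,y)$ tends either to $+\infty$ or to $f(x)>f^*$.

Take a finite subcover and a Lebesgue number for it. We obtain a single $r$ such that, in every stage with $\rho$ large enough, each cell has a vector $y_a^*\in B$ with $\ell_r(\cdot,y_a^*)\ge f^*$ on $Q_a^+$.

Suppose that $Q_a$ is chosen at iteration $k$ of such a stage. By (2),

$$f(x^k)+y_a^*\cdot u^k+\frac r2\|u^k\|^2\ge f^*.$$

Subtracting this from (12) gives $2(y^k-y_a^*)\cdot u^k\le-(\rho-r-2)\|u^k\|^2$. Since $\Pi_B$ is nonexpansive, the updated multiplier satisfies

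$$\|y_a-y_a^*\|^2\le\|y^k-y_a^*\|^2-(\rho-\sqrt\rho)(\sqrt\rho-r-2)\|u^k\|^2.$$

Adding these inequalities over the visits to $Q_a$, we obtain

$$\rho\sum_{i=1}^j\|u^{k_i}\|^2\le\frac{\rho\,\operatorname{diam}(B)^2}{(\rho-\sqrt\rho)(\sqrt\rho-r-2)}.$$

The right-hand side is smaller than $1$ for large $\rho$. So test (A) never fails in such a stage, and $\{\rho_k\}$ is bounded. □

Test (A) does not enforce linear convergence. Test (B) does, and it keeps the penalty parameter bounded under second-order sufficiency. Convergence of the iterates is not assumed, and neither is a common multiplier.

**Theorem 6.** *Suppose that Assumption 3 holds, with condition (b) and $\Lambda(z)\subset B$ at every $z\in X^*$. Then Algorithm 6.1 with test (B) keeps $\{\rho_k\}$ bounded. The number of iterations with $\|u^k\|>\eta$ is $O(\log(1/\eta))$ as $\eta\downarrow0$.*

*Proof.* By (7) with $u=0$, the solutions are isolated, so $X^*$ is finite. Therefore, the constants in (5) and (7) can be chosen uniformly in $z\in X^*$ and $\pi\in\Lambda(z)$.

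Suppose that $\rho_k\to\infty$, and consider an iteration of a stage with large $\rho$. By Theorem 5, the chosen cell is close to a single $z\in X^*$, which is determined by the cell. Let

$$\pi=\Pi_{\Lambda(z)}(y^k),\qquad d=\|y^k-\pi\|,\qquad w=\rho u^k.$$

By (7) and (12), $(\rho/2-r-1)\|u^k\|^2\le d\|u^k\|$. Hence $\varepsilon_k=O(\rho^{-2})$.

Let $\hat u=u_\rho(\hat x^k,y^k)$. Since $\ell_\rho(\hat x^k,y^k)\le f^*+\varepsilon_k$, the vector $\hat u$ is small, and (7) gives

$$\sigma\|\hat x^k-z\|^2\le d\|\hat u\|-(\rho/2-r)\|\hat u\|^2+\varepsilon_k=O(1/\rho).$$

Thus $\|\hat x^k-z\|=o(\delta)$. Consequently, $Q_a^+$ contains all the points of $\Omega$ within distance $\delta/2$ of $z$. In particular, it contains the point given by Lemma 2. Combining (5), (7) and Step 2, we obtain

$$2(y^k-\pi)\cdot w+\Big(1-\frac{2r}\rho\Big)\|w\|^2\le-\Big(1-\frac C\rho\Big)d^2+\frac2\rho\|w\|^2.$$

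Therefore,

$$\|y^k+w-\pi\|^2\le\frac C\rho\,(d^2+\|w\|^2).$$

For large $\rho$, this implies $d/2\le\|w\|\le2d$ and $\|y^k+w-\pi\|\le C\|w\|/\sqrt\rho$. Since $\pi\in B$, the updated multiplier satisfies

$$\operatorname{dist}(y_a,\Lambda(z))\le\|y^k+w-\pi\|+\|w\|/\sqrt\rho\le C\|w\|/\sqrt\rho.$$

Let $k'$ be the next visit to the same cell in this stage. Applying the bound $\|w\|\le2d$ at iteration $k'$ gives $\|u^{k'}\|\le C\|u^k\|/\sqrt\rho$. So test (B) never fails when $\rho$ is large, which is a contradiction.

Hence there is a last stage. It has finitely many cells, and in each one $\|u^k\|_\infty$ decreases at least by the factor $\tau$ from one visit to the next. This gives the bound on the number of iterations. □

Optimal packings may be nonisolated and may have many multipliers, so Theorem 6 need not apply to them. Theorem 5 does apply. The proof uses the known fact that first-order motions of a packing in a polytope extend to finite motions [7].

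**Theorem 7.** *Let $D$ be a polytope with more than one point, let $N\ge2$, and let $\mu_{\max}\ge1$. Then every global minimizer of (11) has a local augmented multiplier in $B$. Consequently, Algorithm 6.1 with test (A) keeps its penalty parameter bounded on (11).*

*Proof.* Describe $\Omega$ by linear inequalities $\alpha_l\cdot x\le b_l$. The two bounds on $t$ are inactive on $X^*$, and the other linear inequalities do not involve $t$. Below, "constraint" refers both to the pair constraints and to the linear inequalities.

Fix $z\in X^*$. Let $Z$ be the set of points $x\in X^*$ such that every constraint active at $x$ is active at $z$ and has the same gradient at both points. Clearly, $z\in Z$. Choose $\bar x\in Z$ with the fewest active constraints. Let $S$ be its set of active pairs and $J$ its set of active linear inequalities.

Writing $\nabla g_{ij}$ for the common gradient at $\bar x$ and $z$, define

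$$K=\{s\mid\nabla f\cdot s\le0,\ \ \nabla g_{ij}\cdot s\le0\ (ij\in S),\ \ \alpha_l\cdot s\le0\ (l\in J)\}.$$

Let $s_i$ be the block of $s$ that corresponds to $v_i$. For $ij\in S$,

$$g_{ij}(\bar x+\theta s)=\theta\,\nabla g_{ij}\cdot s-\theta^2\|s_i-s_j\|^2. \tag{13}$$

Let $s\in K$ and let $\theta>0$ be small. By (13), $\bar x+\theta s$ is feasible. Hence $\nabla f\cdot s=0$ and $\bar x+\theta s\in X^*$. No new constraint becomes active. A pair in $S$ remains active only if $\nabla g_{ij}\cdot s=0$ and $s_i=s_j$, and in that case its gradient does not change. So $\bar x+\theta s\in Z$.

By the choice of $\bar x$, all its active constraints remain active. Thus, all the inequalities that define $K$ hold as equalities on $K$, and

$$s_i=s_j\quad\text{for all }s\in K\text{ and }ij\in S. \tag{14}$$

In particular, $K$ is a subspace, and so is its polar cone. By Farkas' lemma, the polar is generated by $\nabla f$ and the active gradients, and it contains minus the sum of these generators. Therefore, there exist $\mu_{ij}>0$ and $\nu_l>0$ such that

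$$\nabla f+\sum_{ij\in S}\mu_{ij}\nabla g_{ij}+\sum_{l\in J}\nu_l\alpha_l=0. \tag{15}$$

Set $\mu_{ij}=0$ for $ij\notin S$. The $t$-component of (15) reads $\sum\mu_{ij}=1$, so $\mu\in B$. It also follows from (15) that $K$ is the common kernel of the functionals $\nabla g_{ij}$, $ij\in S$, and $\alpha_l$, $l\in J$.

Now let $(x,u)\in G$ and $s=x-z$. Define the nonnegative quantities

$$\Delta=\sum_{ij\in S}\mu_{ij}\big(u_{ij}-g_{ij}(x)\big)-\sum_{l\in J}\nu_l\,\alpha_l\cdot s,\qquad q=\sum_{ij\in S}\mu_{ij}\|s_i-s_j\|^2.$$

Identity (13) also holds with $z$ in place of $\bar x$. Together with (15), it gives

$$f(x)+\mu\cdot u-f^*=\Delta-q.$$

By (14), the quadratic form $q$ vanishes on $K$. Hence

$$q\le C\Big(\sum_{ij\in S}(\nabla g_{ij}\cdot s)^2+\sum_{l\in J}(\alpha_l\cdot s)^2\Big)\le C'\big(\|u\|^2+\Delta^2+q^2\big).$$

The second inequality uses the positivity of the multipliers and the identity

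$$\nabla g_{ij}\cdot s=u_{ij}-\big(u_{ij}-g_{ij}(x)\big)+\|s_i-s_j\|^2.$$

For $(x,u)$ near $(z,0)$, we have $C'\Delta\le1/2$ and $C'q\le1/2$. So $q\le2C'\|u\|^2+\Delta$, that is,

$$f(x)+\mu\cdot u+2C'\|u\|^2\ge f^*.$$

Finally, $u_r(x,\mu)$ is small when $r$ is large and $x$ is near $z$. By (2), $\ell_r(x,\mu)\ge f^*$ for some large $r$ and all $x\in\Omega$ near $z$. The last claim follows from Theorem 5. □

## 7 Final remarks

Solving the subproblems globally changes the behavior of the multiplier update. The update corrects the estimate for the solution just visited, and the global solver then moves to the solution for which the corrected estimate is worst. On large packing problems, relabeling cancels the multipliers completely. Attaching the multipliers to boxes removes this effect, and only a local condition at each solution remains. For $N\ge73$ points in a square, Theorems 4 and 7 give an unbounded penalty parameter for Algorithm 2.1 and a bounded one for Algorithm 6.1.

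The results have limits. They are asymptotic, and those on Algorithm 2.1 do not cover a fixed positive optimality gap or sets $P_k$ that shrink onto the feasible set. The implementation in [5] uses a positive gap and discards infeasible boxes. Our analysis suggests that these two features matter more than the multipliers on symmetric problems. We do not claim that the threshold $N>2\kappa^2$ is optimal. We have also not estimated the number of Branch & Bound nodes required by Algorithm 6.1, and its practical value remains to be tested numerically.
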